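# Conditioning on the Winner Can Cost $l^2$ Samples in Multiple Model Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim, Yamada, Schölkopf and Jitkrittum compare $l$ models by testing each against the empirical winner. Their test RelPSI conditions on the winner of the full sample, and for two models it eventually beats their data-splitting test RelMulti. We determine the limits of all tests that condition in this way.

In the Gaussian model with known covariance, at a fixed level and for $l\ge3$, the minimax miss rate of such tests is of order
$$\min\left\{1,\ \frac{\sqrt{\log(1+l^2s^2)}}{s\,\Delta\sqrt n}\right\}.$$
Here $\Delta$ is the gap to the best model, and the pairwise standard deviations lie in $[s,1]$ with $s\le1/40$. The worst-case sample size thus grows from $\log l$ to $l^2$ as $s$ decreases, whereas $O(\log l)$ always suffices for splitting. In the same model, on every fixed instance with tied best models, RelPSI attains the optimal miss rate with the exact leading constant, and still loses to splitting. Finally, we prove the $l^2$ lower bound without Gaussian approximation, for the actual kernel Stein statistic in a planar mean-shift problem with small shifts.

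## 1 Introduction

Suppose that $l$ models are scored on one sample of size $n$, using the Kernel Stein Discrepancy (KSD) or the Maximum Mean Discrepancy (MMD). We wish to flag the models that fit worse than the best. Lim et al. [9] take the lowest-scoring model as a reference and control errors conditionally on that choice. RelMulti selects and tests on disjoint parts of the sample. RelPSI uses the whole sample twice and corrects with the polyhedral lemma [8].

For $l=2$, they show under a Gaussian approximation that RelPSI eventually has the higher true positive rate (TPR) [9, Theorem 4.1]. Yet their simulation with nine equally good models shows the opposite order [9, Appendix H.1]. One might blame the polyhedral correction, which conditions on much more than the identity of the winner, and hope that a better test restores the advantage.

Earlier work does not settle this. Fithian et al. [4] prove optimality among *unbiased* selective tests, and their improvement of splitting keeps the split selection rule. Kivaranovic and Leeb [7] show that polyhedral intervals typically have infinite expected length. The closest result is due to Hoff and Tokdar [5]. For independent normal means, they prove infinite expected width for all intervals with *exactly* constant selective coverage. When coverage is only bounded below, they treat two groups and equivariant procedures. Their proof contains a type-II error bound inversely proportional to the distance from the null, and that mechanism also drives our lower bounds. These results give no rate in $l$. For unconditional inference on the best model, the minimax separation is $\sqrt{\log l/n}$ [6]. Other methods regain power by giving up conditional validity [1] or by randomizing the selection [2].

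We consider every test whose error, given the full-sample winner, is at most $\alpha$. We assume no unbiasedness, equivariance or independence. There are three results.

- In the Gaussian model, Theorem 3.1 gives the minimax miss rate up to constants, as a function of the number of models and of how close together they may be. The worst-case sample size is quadratic in $l$.
- In the same model, Theorem 4.1 gives the exact asymptotic optimum on each fixed instance with tied best models. As a consequence, the ordering in [9, Theorem 4.1] extends to a fixed instance with $l$ models if and only if its best model is unique.
- Theorem 5.1 proves the quadratic lower bound for the KSD U-statistic itself, in an example with small mean shifts. In a suitable limit, all these tests have trivial power while the TPR of RelMulti tends to one.

The lower bounds do not apply to tests that control only the unconditional false positive rate, or that change the selection rule. The matching upper bounds are proved only in the Gaussian model.

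## 2 Background

Throughout, $c,C>0$ are absolute constants that may change between occurrences. We fix $\alpha\in(0,1)$ and write $L=\log(1/\alpha)$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

**Gaussian model.** Let $D_j$ be the discrepancy between model $P_j$ and the data distribution $R$. Let $\mathcal I_-$ be the set of minimizers of $D_j$, and $\mathcal I_+$ its complement. The analysis in [9] treats $z=\sqrt n(\hat D_1,\dots,\hat D_l)$ as Gaussian. In Sections 3 and 4 we take this to be exact:
$$z\sim\mathcal N(\mu,\Sigma),\qquad \mu=\sqrt n\,D,$$
with $\Sigma$ known and possibly singular. Write $z_j=\mu_j+\langle a_j,g\rangle$ with $g$ standard normal. We assume $\sigma_{jk}:=|a_j-a_k|>0$ for $j\neq k$. The reference is $\hat J=\arg\min_jz_j$. When model $i$ is being tested, put
$$c_{jk}=\langle a_i-a_j,\,a_k-a_j\rangle .$$

**RelPSI.** On the event $\hat J=j\ne i$, let $T=z_i-z_j$. RelPSI declares $i$ worse if $T$ exceeds the $(1-\alpha)$-quantile of $\mathcal N(0,\sigma_{ij}^2)$ truncated to the polyhedral interval $[\mathcal V^-,\mathcal V^+]\ni T$. We need only the lower endpoint,
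$$\mathcal V^-=T-\min_{k:\,c_{jk}>0}\sigma_{ij}^2\,(z_k-z_j)/c_{jk}.\tag{1}$$
The term $k=i$ shows that $\mathcal V^-\ge0$.

**RelMulti.** With a fraction $\rho\in(0,1)$ of the data reserved for testing, the reference is chosen from a draw of $\mathcal N(\sqrt{1-\rho}\,\mu,\Sigma)$. One-sided p-values are computed from an independent draw of $\mathcal N(\sqrt\rho\,\mu,\Sigma)$ and passed to the Benjamini–Yekutieli procedure. That procedure rejects every p-value at most $\alpha/l^2$, and none above $\alpha$.

## 3 The minimax cost of conditioning

A test specifies the probability $\phi_i(z)\in[0,1]$ of declaring model $i$ worse. As in [9], the reference is never rejected, so $\phi_{\hat J}=0$. Call the test **selective** if, for all $i\ne j$,
$$\mathbb E_\mu[\phi_i;\ \hat J=j]\le\alpha\,\mathbb P_\mu(\hat J=j)\quad\text{whenever }\mu_i\le\mu_j.\tag{2}$$
RelPSI is selective [8, 9]. RelMulti has the corresponding guarantee for its own reference, which need not be $\hat J$.

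**Problem.** Let $\beta_i=\mathbb E[1-\phi_i]$, so that the miss rate $1-\mathrm{TPR}$ is the average of $\beta_i$ over $\mathcal I_+$. How small can a selective test make it?

Let $\mathcal G(l,s,\delta)$ consist of the instances $(\mu,\Sigma)$ with at most $l$ models such that $s\le\sigma_{jk}\le1$ for $j\ne k$, the set $\mathcal I_+$ is nonempty, and $\mu_i-\min_j\mu_j\ge\delta$ for all $i\in\mathcal I_+$. Define
$$\Psi(l,s)=\frac{\sqrt{\log(1+l^2s^2)}}{s},\qquad\Psi(l,0)=l.$$

**Theorem 3.1 (Minimax miss rate).** *In the Gaussian model, let $l\ge3$, $s\in[0,1]$ and $\delta>0$.*

*(a) If $s\le1/40$, there is an instance in $\mathcal G(l,s,\delta)$ on which every selective test has*
$$1-\mathrm{TPR}\ge c(1-\alpha)\min\{1,\Psi(l,s)/\delta\}.$$

*(b) On every instance in $\mathcal G(l,s,\delta)$, RelPSI has*
$$1-\mathrm{TPR}\le C(1+L)\,\Psi(l,s)/\delta .$$

*(c) On every such instance, RelMulti has*
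$$1-\mathrm{TPR}\le l\,\bar\Phi\big(\sqrt{1-\rho}\,\delta\big)+\bar\Phi\big(\sqrt\rho\,\delta-\sqrt{2\log(l^2/\alpha)}\big).$$

The proof is in Appendix B. Put $\delta=\sqrt n\,\Delta$ and fix $\alpha$ and $\rho$. For $s\le1/40$, the sample size needed to guarantee a small miss rate $\beta$ satisfies
$$n_{\text{best selective test}}\asymp\frac{\log(1+l^2s^2)}{s^2\beta^2\Delta^2},\qquad n_{\text{RelMulti}}\lesssim\frac{\log(l/\beta)}{\Delta^2}.$$
For $s\le1/l$ the first quantity is of order $l^2/(\beta\Delta)^2$. Changing the test statistic or conditioning on less auxiliary information can therefore improve the worst case of RelPSI by a constant factor at most.

## 4 Performance analysis on a fixed instance

Now fix $D$ and $\Sigma$, and let $n\to\infty$. For a set $S$ of indices, write $G(S)=\mathbb E\max_{j\in S}\langle a_j,g\rangle$. Let $\gamma^+$ denote surface measure weighted by the standard Gaussian density.

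Each vertex $a_j$ of the polytope $\operatorname{conv}\{a_k:k\in\mathcal I_-\}$ has a cone
$$Q_j=\{x:\langle a_k-a_j,x\rangle\ge0\text{ for all }k\in\mathcal I_-\}.$$
Its facets are $F_{jk}=Q_j\cap Q_k$, one for each edge $[a_j,a_k]$. For $i\in\mathcal I_+$, put $\Delta_i=D_i-\min_jD_j$ and
$$\Gamma_i=\sum_{(j,k)}\frac{(c_{jk})_+}{\sigma_{jk}}\,\gamma^+(F_{jk}),$$
where the sum contains each edge in both orientations.

**Theorem 4.1 (Exact optimal miss rate).** *In the Gaussian model, fix $D$ and $\Sigma$ with $|\mathcal I_-|\ge2$, and let $i\in\mathcal I_+$. Then*
$$\lim_{n\to\infty}\sqrt n\inf_{\phi\text{ selective}}\beta_i(\phi)=\lim_{n\to\infty}\sqrt n\,\beta_i(\mathrm{RelPSI})=\frac{\Gamma_i\log(1/\alpha)}{\Delta_i}.$$
*Moreover $\Gamma_i\ge G(\mathcal I_-)>0$, with equality in the first inequality when $\Sigma$ is diagonal.*

The infimum includes tests designed for the true $D$. Even these gain nothing over RelPSI at first order.

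**Corollary 4.2 (When conditioning beats splitting).** *In the Gaussian model, fix $D$ and $\Sigma$ with $\mathcal I_+\neq\emptyset$, and fix $\alpha\le1/2$ and $\rho\in(0,1)$. For all large $n$:*

- *if the best model is unique, RelPSI has strictly higher TPR than RelMulti;*
- *otherwise, RelMulti has strictly higher TPR than every selective test.*

Both results are proved in Appendix C. The simulation with nine tied models in [9] belongs to the second case.

## 5 An example with the actual KSD statistic

The Gaussian lower bounds use null distributions under which the selection event is exponentially rare. A central limit theorem cannot transfer them to U-statistics, so we analyse an example directly.

**Mean shift on a circle.** In $\mathbb R^2$, take $k(x,y)=e^{-|x-y|^2/2}$, $R=\mathcal N(0,I)$ and $P_j=\mathcal N(\theta_j,I)$. With $m=l-1$, set
$$\theta_j=r\big(\cos\tfrac{2\pi j}{m},\ \sin\tfrac{2\pi j}{m}\big)\quad(j\le m),\qquad\theta_l=(2r,0).$$
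The first $m$ models are best and $P_l$ is worse. Let $\hat J$ minimize the complete U-statistic $\widehat{\mathrm{KSD}}{}^2_u$ on $n$ observations.

A test may now use the raw data. We require (2), with hypotheses stated in terms of the population $\mathrm{KSD}^2$, only for the data distributions
$$dR_\lambda\propto e^{\langle\lambda,\psi\rangle}\,dR,\qquad\psi(x)=\tfrac34\,x\,e^{-|x|^2/4},\qquad|\lambda|\le1 .$$
These have smooth densities within a constant factor of that of $R$. Requiring validity on a larger class only shrinks the set of tests.

**Theorem 5.1 (Finite-sample bound for KSD).** *There is an absolute $r_0>0$ such that the following hold at $R$, for all $0<r\le r_0$, $l\ge3$ and $n\ge5$.*

*(a) Every test that is selective over $\{R_\lambda\}$ has*
$$1-\mathrm{TPR}\ge c(1-\alpha)^2\min\{1,\ l/(r\sqrt n)\}.$$

*(b) Every such test has*
$$\mathrm{TPR}\le\alpha+C\Big(\sqrt{r+r\sqrt n/l}+1/l\Big).$$

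*(c) If $n$ is even and $nr^2\ge C\log(l/\alpha)$, then RelMulti-KSD with equal halves and plug-in variance has $1-\mathrm{TPR}\le Ce^{-cnr^2}$.*

The proof is in Appendix D. In particular, let $r\to0$ and $l\to\infty$ with
$$\log l\ll nr^2\ll l^2 .$$
Then the TPR of RelMulti tends to one. Every selective test has TPR at most $\alpha+o(1)$, which is no better than rejecting at random.

**Remark (Sampling from the models can help).** Apply MMD to the same example, with $n$ independent draws from each model. The witness functions are
$$f_j(x)=\tfrac12\big(e^{-|x-\theta_j|^2/4}-e^{-|x|^2/4}\big)=\tfrac13\langle\theta_j,\psi(x)\rangle+O(r^2),$$
uniformly in $x$. Hence, for small $r$,
$$\sigma_{jk}^2=4\operatorname{Var}_{P_j}f_j+4\operatorname{Var}_{P_k}f_k+4\operatorname{Var}_R(f_j-f_k)\asymp r^2$$
for all pairs, however close. Since $\mathrm{MMD}^2(P_j,R)=\frac23(1-e^{-|\theta_j|^2/6})$, the gap is of order $r^2$. After rescaling, $s\ge c$ and $\delta\ge cr\sqrt n$. In the Gaussian model, Theorem 3.1(b) then bounds the miss rate of RelPSI-MMD by $C(1+L)\sqrt{\log l}/(r\sqrt n)$. The sampling noise that KSD avoids is what keeps $s$ away from zero.

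# Supplementary

## A Three lemmas

The first lemma is a change of measure of Neyman–Pearson type.

**Lemma A.1.** *Suppose that $j\ne i$ and $t\,c_{jk}\ge\mu_i-\mu_j$, and let $w=e^{-t(z_k-z_j)}$. Every selective test satisfies*
$$\mathbb E_\mu[(1-\phi_i)w;\ \hat J=j]\ge(1-\alpha)\,\mathbb E_\mu[w;\ \hat J=j].$$

*Proof.* Reweighting by $w/\mathbb Ew$ shifts the mean of $g$ to $-t(a_k-a_j)$. The new law of $z$ is $\mathcal N(\mu',\Sigma)$, where $\mu_i'-\mu_j'=\mu_i-\mu_j-tc_{jk}\le0$. Apply (2) at $\mu'$. ∎

**Lemma A.2.** *If $\hat J=j\neq i$ and RelPSI does not reject $i$, then almost surely $T-\mathcal V^-\le\sqrt{2L}\,\sigma_{ij}$, and some $k$ with $c_{jk}>0$ satisfies*
$$z_k-z_j\le\min\Big\{\frac{2L\,c_{jk}}{T+\mathcal V^-},\ \sqrt{2L}\,\sigma_{jk}\Big\}.$$

*Proof.* Removing the upper truncation increases the p-value, and $e^{x^2/2}\bar\Phi(x)$ is decreasing. Non-rejection therefore implies
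$$\alpha\le\frac{\bar\Phi(T/\sigma_{ij})}{\bar\Phi(\mathcal V^-/\sigma_{ij})}\le\exp\Big(-\frac{T^2-(\mathcal V^-)^2}{2\sigma_{ij}^2}\Big).$$
Since $0\le\mathcal V^-\le T$, we get $(T-\mathcal V^-)^2\le(T-\mathcal V^-)(T+\mathcal V^-)\le2L\sigma_{ij}^2$. Take the minimizing $k$ in (1) and use $c_{jk}\le\sigma_{ij}\sigma_{jk}$. ∎

The third lemma is standard Gaussian integration by parts. Related bounds on Gaussian perimeters and near-ties appear in [3, 10, 11]. For $j\in S$, let $Q_j^S$ be the polyhedron of values of $g$ for which $z_j=\min_{k\in S}z_k$.

**Lemma A.3.** *If every $Q_j^S$, $j\in S$, has nonempty interior, then*
$$\sum_{\{j,k\}\subset S}\sigma_{jk}\,\gamma^+(Q_j^S\cap Q_k^S)\le G(S),$$
*with equality when the $\mu_j$, $j\in S$, are all equal.*

*Proof.* The polyhedra tile the space, and almost every boundary point lies in exactly two of them. On the common facet, the outward normal of $Q_j^S$ is $(a_j-a_k)/\sigma_{jk}$. The divergence theorem gives
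$$-\mathbb E[\langle a_j,g\rangle;\ g\in Q_j^S]=\sum_{k\ne j}\frac{\langle a_j,a_j-a_k\rangle}{\sigma_{jk}}\,\gamma^+(Q_j^S\cap Q_k^S).$$
Sum over $j$. The right sides add up to the sum in the statement. The left sides add up to at most $\mathbb E\max_{j\in S}\langle a_j,-g\rangle=G(S)$, with equality for equal means. ∎

## B Proof of Theorem 3.1

### B.1 Lower bound

The instance has $K$ layers of best models. The winning layer is determined by two Gaussian maxima, whose fluctuations are only of order $1/b$. Knowing the winner then locates one maximum, given the other, to within about $1/(Kb)$.

**Construction.** With $1/0=\infty$, put
$$K=\min\{l-1,\lfloor1/(20s)\rfloor\}\ge2,\qquad M=\big\lfloor\sqrt{(l-1)/K}\big\rfloor\ge1,\qquad h=\frac1{20K}\ge s.$$
Define $b$ by $\bar\Phi(b)=1/(8M)$. Then $b\ge1$ and $b\ge c\sqrt{\log(8M)}$. Set
$$\kappa_u=1+\frac{u-2}{Kb^2}\in[1,2]\qquad(2\le u\le K+1),$$
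and define $A_u,B_u$ for $1\le u\le K$ by
$$A_u=\tfrac12+(u-1)h,\qquad B_K=\tfrac1{20},\qquad B_{u-1}=B_u+h\kappa_u .$$
Thus $A_u\in[\frac12,\frac{11}{20}]$ and $B_u\in[\frac1{20},\frac3{20}]$.

Let $x_1,\dots,x_M,y_1,\dots,y_M$ be independent standard normals. There are $KM^2\le l-1$ best models and one worse model $i$:
$$z_{(u,p,q)}=-A_ux_p-B_uy_q,\qquad z_i=\delta .$$
Any two coefficient vectors differ by at least $h$ in some coordinate. Their inner products are nonnegative, so their squared distances are at most $2(11^2+3^2)/400<1$. The instance therefore belongs to $\mathcal G(l,s,\delta)$.

**Change of measure.** For $j=(u,p,q)$ with $u\ge2$, take $k=(u-1,p,q)$. Then
$$z_k-z_j=h(x_p-\kappa_uy_q),\qquad c_{jk}=h(A_u-\kappa_uB_u)\ge h/5.$$
Lemma A.1 applies with $t=5\delta/h$, giving $w=e^{-5\delta(x_p-\kappa_uy_q)}$.

Let $J_0$ be the winner among the best models. If $J_0=j$ but $\hat J\ne j$, then $\hat J=i$ and $\phi_i=0$. So the inequality of Lemma A.1 remains true with $\{J_0=j\}$ in place of $\{\hat J=j\}$. On this event $w\le1$.

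Put $X=\max_px_p$ and $Y=\max_qy_q$. The index $J_0$ uses the maximizing $p$ and $q$. Its layer is $u$ whenever $Y>0$ and $\kappa_uY<X<\kappa_{u+1}Y$. Summing over $j$ gives
$$\beta_i\ge(1-\alpha)\sum_{u=2}^K\mathbb E\big[e^{-5\delta(X-\kappa_uY)};\ Y>0,\ \kappa_uY<X<\kappa_{u+1}Y\big].$$

**Evaluation.** The variables $X$ and $Y$ are independent, each with density $M\Phi'\Phi^{M-1}$. On $[b,b+3/b]$ we have $\Phi^{M-1}\ge7/8$ and $\Phi'\ge e^{-8}\Phi'(b)\ge e^{-8}b/(8M)$. The density is therefore at least $cb$ there.

In particular, $Y\in[b,b+1/b]$ with probability at least $c$. For such $Y$, each interval $[\kappa_uY,\kappa_{u+1}Y]$ has length at least $1/(Kb)$. It lies in $[b,b+3/b]$, because $(1+b^{-2})(b+b^{-1})\le b+3/b$. Hence
$$\beta_i\ge c(1-\alpha)(K-1)\,b\int_0^{1/(Kb)}e^{-5\delta x}\,dx\ge c(1-\alpha)\min\{1,Kb/\delta\}.$$

If $K=l-1$, then $Kb\ge cl\ge c\Psi(l,s)$. Otherwise $K\ge1/(40s)$ and $M\ge\frac12\sqrt{20s(l-1)}\ge\sqrt{ls}$, so again $Kb\ge c\Psi(l,s)$. This proves (a). ∎

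### B.2 Upper bound for RelPSI

**Misses lie in thin layers.** Fix $i\in\mathcal I_+$ and a best model $*$. Except with probability $\bar\Phi(\delta/2)\le C/\delta$, we have $z_i-z_*\ge\delta/2$. In that case $\hat J\ne i$ and $T\ge\delta/2$.

Let $\tilde Q_j$ be the polyhedron of values of $g$ on which $j$ wins among all models. Let $\mathcal J$ be the set of $j\ne i$ for which it has nonempty interior. Put $\varepsilon=4L/\delta$.

Replacing $g$ by $g-\varepsilon(a_i-a_j)$ lowers $z_k-z_j$ by $\varepsilon c_{jk}$. By Lemma A.2, a miss with $\hat J=j$ and $T\ge\delta/2$ thus implies, up to a null set,
$$g\in\tilde Q_j\setminus\big(\tilde Q_j+\varepsilon(a_i-a_j)\big).$$
By convexity, this set meets each line parallel to $v_j=(a_i-a_j)/\sigma_{ij}$ in an interval of length at most $\varepsilon$. Let $g_j^\perp$ be the projection of $g$ orthogonal to $v_j$, and define
$$\Lambda_j=\mathbb E\sup\{\Phi'(x):g_j^\perp+xv_j\in\tilde Q_j\},\qquad\sup\emptyset=0 .$$
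Integrating along these lines gives
$$\beta_i\le C/\delta+\varepsilon\sum_{j\in\mathcal J}\Lambda_j.$$
Since $\Psi(l,s)\ge1$, it remains to show that $\sum_j\Lambda_j\le C\Psi(l,s)$. If $ls\le1$, this follows from $\Lambda_j\le1$ and $\Psi(l,s)\ge l\sqrt{\log2}$. Assume from now on that $ls>1$.

**A bound for every subfamily.** Let $S\subset\mathcal J$ be nonempty, with $\sigma_{jk}\ge\eta>0$ for distinct $j,k\in S$. We claim that
$$\sum_{j\in S}\Lambda_j\le1+2G(S)/\eta.\tag{3}$$
Replacing $\tilde Q_j$ by the larger set $Q_j^S$ can only increase $\Lambda_j$. For any interval $I=[x_0,x_1]$, possibly unbounded,
$$\sup_I\Phi'\le\Phi'(x_0)+\Phi'(x_1)+\int_I\Phi'.$$
This is clear if $0\notin I$. If $0\in I$, it follows from $\Phi'(0)-\Phi'(x_1)=\int_0^{x_1}x\Phi'(x)\,dx$, since a standard normal conditioned on $[0,x_1]$ has mean at most $\sqrt{2/\pi}<1$.

Integrate this inequality over the lines parallel to $v_j$. Orthogonal projection does not increase area, so
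$$\Lambda_j\le\gamma^+(\partial Q_j^S)+\mathbb P(g\in Q_j^S).$$
Summing over $S$ and applying Lemma A.3 proves (3).

**Models with large $\Lambda_j$ have small metric entropy.** Put $\tau=1/(ls)$ and $S=\{j\in\mathcal J:\Lambda_j\ge\tau\}$. The other indices contribute at most $l\tau=1/s$, so we may assume that $S$ is nonempty.

Consider an $\eta$-separated subset of $S$ with $N$ elements, where $\eta\le1$. Its diameter is at most one, so its value of $G$ is at most $\sqrt{2\log N}$. By (3),
$$N\tau\le1+2\sqrt{2\log N}/\eta\le3\sqrt N/\eta .$$
Hence the $\eta$-covering number $N(\eta)$ of $\{a_j:j\in S\}$ is at most $(3ls/\eta)^2$. Dudley's entropy inequality yields
$$G(S)\le C\int_0^1\sqrt{\log N(\eta)}\,d\eta\le C\sqrt{\log(3ls)}.$$
Applying (3) once more, to all of $S$ with $\eta=s$, gives
$$\sum_{j\in\mathcal J}\Lambda_j\le\frac1s+1+\frac{C\sqrt{\log(3ls)}}s\le C\Psi(l,s).$$
This proves (b). ∎

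### B.3 Upper bound for RelMulti

By a union bound, a worse model is selected with probability at most $l\bar\Phi(\sqrt{1-\rho}\,\delta)$. If a best model is selected, the standardized statistic for $i\in\mathcal I_+$ is normal with unit variance and mean at least $\sqrt\rho\,\delta$. Once it exceeds $\sqrt{2\log(l^2/\alpha)}$, the p-value is at most $\alpha/l^2$ and $i$ is rejected. This proves (c). ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Put $\delta=\sqrt n\,\Delta_i$. For a vertex $a_j$, write $\mathbb E_j[\,\cdot\,]=\mathbb E[\,\cdot\,;g\in Q_j]$. The event $\{\hat J=j\}$ is contained in $\{g\in Q_j\}$, and their difference has probability exponentially small in $n$. Best models that are not vertices almost surely do not win.

For an edge $(j,k)$, the variable $z_k-z_j=\langle a_k-a_j,g\rangle$, restricted to $g\in Q_j$, has a bounded density on $(0,\infty)$. This density tends to $\gamma^+(F_{jk})/\sigma_{jk}$ at zero. If $c_{jk}>0$ and $f$ is integrable, dominated convergence gives
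$$\delta\,\mathbb E_jf\Big(\frac{\delta(z_k-z_j)}{c_{jk}}\Big)\longrightarrow\frac{c_{jk}\,\gamma^+(F_{jk})}{\sigma_{jk}}\int_0^\infty f.\tag{4}$$

**Upper bound.** Fix $\eta\in(0,1/4)$. Outside an event of exponentially small probability, $j=\hat J$ is a vertex, $T\ge(1-\eta)\delta$, and $z_k-z_j>\sqrt{2L}\,\sigma_{jk}$ for all $k\in\mathcal I_+$.

Suppose in addition that RelPSI misses $i$. For large $n$, Lemma A.2 gives $T+\mathcal V^-\ge2(1-2\eta)\delta$. It also gives some $k\in\mathcal I_-\setminus\{j\}$ with
$$z_k-z_j\le\varepsilon c_{jk},\qquad\varepsilon=\frac{L}{(1-2\eta)\delta}.$$
Thus $g-\varepsilon(a_i-a_j)$ is not interior to $Q_j$, so $0\le z_k-z_j\le\varepsilon c_{jk}$ also holds for some *edge* $(j,k)$. Edges with $c_{jk}\le0$ contribute probability zero. A union bound and (4) give $\limsup\delta\beta_i\le L\Gamma_i/(1-2\eta)$. Let $\eta\to0$.

**Lower bound.** Fix a vertex $a_j$. For each edge $(j,k)$ with $c_{jk}>0$, put $w_k=e^{-\delta(z_k-z_j)/c_{jk}}$, which is at most one on $Q_j$. Let $W=\sum_kw_k$.

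Sum Lemma A.1 over these edges, and use the inequality $yW\le\alpha y+W-\min(W,\alpha)$ for $y\in[0,1]$. Uniformly over selective tests,
$$(1-\alpha)\mathbb E_jW-o(1/\delta)\le\alpha\,\mathbb E_j[1-\phi_i]+\mathbb E_jW-\mathbb E_j\min(W,\alpha).$$
Next,
$$\min(W,\alpha)\ge\max_k\min(w_k,\alpha)\ge\sum_k\min(w_k,\alpha)-\sum_{k<k'}\sqrt{w_kw_{k'}} .$$
Two distinct edges at a vertex are linearly independent. The pair $(z_k-z_j,z_{k'}-z_j)$ therefore has a bounded joint density, and $\mathbb E_j\sqrt{w_kw_{k'}}=O(\delta^{-2})$. It follows that
$$\mathbb E_j[1-\phi_i]\ge\sum_k\mathbb E_j\big[\min(w_k/\alpha,1)-w_k\big]-o(1/\delta).$$
Apply (4) with $f(x)=\min(e^{-x}/\alpha,1)-e^{-x}$, whose integral is $L$. Summing over $j$ gives $\liminf\delta\inf_\phi\beta_i\ge L\Gamma_i$. Since RelPSI is selective, both limits follow.

**Positivity.** We have $c_{jk}+c_{kj}=\sigma_{jk}^2$. The equality case of Lemma A.3, applied to the vertices, then gives $\Gamma_i\ge G(\mathcal I_-)$. This is positive because $\mathcal I_-$ contains two models with distinct vectors. For diagonal $\Sigma$ we have $c_{jk}=\Sigma_{jj}\ge0$, so equality holds. ∎

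### C.2 Proof of Corollary 4.2

If $|\mathcal I_-|\ge2$, Theorem 4.1 bounds the miss rate of all selective tests below by a positive multiple of $n^{-1/2}$. After rescaling, Theorem 3.1(c) shows that the miss rate of RelMulti is exponentially small.

Now let $*$ be the unique best model, and put $\zeta=\min_{k\ne*}\Delta_k/\sigma_{k*}$. By Lemma A.2, RelPSI rejects all worse models if $z_k-z_*>\sqrt{2L}\,\sigma_{k*}$ for every $k\ne*$. Its miss rate is thus at most
$$l\,\bar\Phi(\sqrt n\,\zeta-\sqrt{2L})=e^{-(1+o(1))n\zeta^2/2}.$$
RelMulti misses a model attaining $\zeta$ whenever it selects $*$ and the test statistic of that model is negative. Its miss rate is therefore at least
$$(1-o(1))\,\bar\Phi(\sqrt{\rho n}\,\zeta)/l=e^{-(\rho+o(1))n\zeta^2/2},$$
which is eventually larger. ∎

## D Proof of Theorem 5.1

### D.1 The statistic

Let $X_1,\dots,X_n$ be the data. The score of $\mathcal N(\theta,I)$ is $\theta-x$, and $\nabla_xk+\nabla_yk=0$. The Stein kernel is therefore
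$$u_\theta(x,y)=u_0(x,y)+\big(|\theta|^2-\langle\theta,x+y\rangle\big)k(x,y).$$
Consequently
$$\hat D_j=\hat D_0+|\theta_j|^2\hat K-2\langle\theta_j,\hat B\rangle,\tag{5}$$
where $\hat D_0$ does not depend on $j$, and
$$\hat K=\frac{\sum_{a\ne b}k(X_a,X_b)}{n(n-1)},\qquad\hat B=\frac{\sum_{a\ne b}X_a\,k(X_a,X_b)}{n(n-1)}.$$
Let $K_\lambda$ and $B_\lambda$ be their means under $R_\lambda$. Gaussian integration gives $K_0=1/3$, $B_0=0$, and
$$\mathbb E_{Y\sim R}[(x+Y)k(x,Y)]=\psi(x),\qquad\mathbb E_R[\psi\psi^\top]=\tfrac9{64}I .$$
Differentiating at zero shows that $B_\lambda/K_\lambda=\frac{27}{64}\lambda+O(|\lambda|^2)$. By reflection symmetry, $B_\lambda$ is parallel to $\lambda$. So there is an absolute $\lambda_0\in(0,1]$ such that
$$B_\lambda/K_\lambda=\chi_\lambda\lambda\quad\text{with }\chi_\lambda\ge1/3,\qquad0<|\lambda|\le\lambda_0.\tag{6}$$

Put $Z=\sqrt n\,|\hat B|$, and let $U=n\hat B-\sum_a\psi(X_a)$ be the degenerate part of $n\hat B$.

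**Lemma D.1.** *There is an absolute $c_0>0$ such that, under $R$ and for $n\ge5$, each of $\mathbb Ee^{c_0|U|}$, $\mathbb EZ^2$ and $\mathbb EZ^{-3/2}$ is at most $C$.*

*Proof.* Fix a coordinate $d\in\{1,2\}$. In the reproducing kernel Hilbert space of $k$, let $F_a$ and $F_a'$ be the centred versions of $X_{a,d}\,k(X_a,\cdot)$ and $k(X_a,\cdot)$. Put $H_a=(F_a,F_a')$, so that $\|H_a\|\le|X_a|+3$. Then
$$|U_d|=\frac1{n-1}\Big|\sum_{a\ne b}\langle F_a,F_b'\rangle\Big|\le\frac1n\Big\|\sum_aH_a\Big\|^2+\frac1n\sum_a\|H_a\|^2 .$$
For i.i.d. centred vectors in a separable Hilbert space, [12, Theorem 3.1] states that
$$\mathbb P\Big(\Big\|\sum_aH_a\Big\|\ge y\Big)\le2e^{-ty}\big(\mathbb E[e^{t\|H_1\|}-t\|H_1\|]\big)^n\qquad(t>0).$$
Here the expectation is at most $e^{Ct^2}$, so the tail is at most $2e^{-cy^2/n}$. The first term in the bound on $|U_d|$ thus has a uniformly bounded exponential moment. So does the second, by Jensen's inequality. This proves the first claim. The second follows because $\psi$ is bounded and centred.

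For the third, write $\hat B=\hat K\bar X+B'$. The pair $(\hat K,B')$ depends only on the residuals $X_a-\bar X$, so it is independent of $\bar X$. A standard normal $\xi$ in $\mathbb R^2$ satisfies $\sup_y\mathbb E|\xi+y|^{-3/2}\le C$. Hence $\mathbb EZ^{-3/2}\le C\,\mathbb E\hat K^{-3/2}$. By Jensen's inequality,
$$\hat K\ge\exp\Big(-\frac1{n-1}\sum_a|X_a-\bar X|^2\Big).$$
The sum has law $\chi^2_{2(n-1)}$, so $\mathbb E\hat K^{-3/2}\le(1-\frac3{n-1})^{-(n-1)}\le256$. ∎

### D.2 Change of measure on a wedge

Put $\omega_j=(2j-1)\pi/m$. By (5), model $j$ wins among the first $m$ exactly on the event $\mathcal W_j$ that the angle of $\hat B$ lies in $[\omega_j,\omega_{j+1}]$.

Rotating the data rotates both $\hat B$ and $U$. Under $R$, the angle of $\hat B$ is therefore uniform and independent of $(Z,|U|)$. In particular, $\mathbb P(\mathcal W_j)=1/m$.

The two sides of the wedge have outward unit normals
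$$(\sin\omega_j,\,-\cos\omega_j)\quad\text{and}\quad(-\sin\omega_{j+1},\,\cos\omega_{j+1}).$$
Let $\nu$ be either one, so that $\langle\nu,\theta_j\rangle\le0$. Suppose that $0<t\le\lambda_0$ and $t\nu_1\ge3r$. By (5) and (6), under $R_{t\nu}$,
$$D_l-D_j=K_{t\nu}\big(3r^2-2\chi_{t\nu}\,t\langle\nu,\theta_l-\theta_j\rangle\big)\le K_{t\nu}\big(3r^2-\tfrac43rt\nu_1\big)<0 .$$
Thus $R_{t\nu}$ is a null distribution for testing $l$ against $j$.

On $\mathcal W_j$, its likelihood ratio with respect to $R$ is proportional to
$$w=\exp\Big(t\sum_a\langle\nu,\psi(X_a)\rangle\Big)=\exp\big(-t\sqrt n\,Z\sin\Theta-t\langle\nu,U\rangle\big).$$
Here $\Theta$ is the angle between $\hat B$ and the chosen side. Given $\mathcal W_j$, it is uniform on $[0,2\pi/m]$ and independent of $(Z,|U|)$.

On $\mathcal W_j$, either $\hat J=j$, or $\hat J=l$ and $\phi_l=0$. Selectivity therefore implies
$$\mathbb E_R[(\phi_l-\alpha)\,w\mid\mathcal W_j]\le0.\tag{7}$$
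We will use $t\le\max(6r,3\sqrt r)$. Choose $r_0\le1$ so that this is at most $\min(\lambda_0,c_0/6)$.

### D.3 Part (a)

At least $m/5$ wedges have $\sin\omega_j\ge1/2$. Indeed, there are at least $\lfloor m/3\rfloor$ of them, and one when $m=2$. For these wedges take the first normal and $t=6r$. Put $y=t\sqrt n/m$.

For $x>0$ and $m\ge2$,
$$c\min\{1,1/x\}\le\mathbb E\big[e^{-xm\sin\Theta}\mid\mathcal W_j\big]\le\min\{1,1/x\}.$$
The left inequality uses $\sin\Theta\le\Theta$. The right one uses $\int_0^\pi e^{-xm\sin\vartheta}\,d\vartheta\le\pi/(xm)$. Lemma D.1 now gives
$$\mathbb E[w\mid\mathcal W_j]\ge c\,\mathbb E\big[e^{-t|U|}\min\{1,1/(yZ)\}\big]\ge c\min\{1,1/y\},$$
$$\mathbb E[w^2\mid\mathcal W_j]\le\mathbb E\big[e^{2t|U|}\min\{1,1/(yZ)\}\big]\le C\min\{1,1/y\}.$$
The first line uses that $Z$ and $|U|$ are both at most $C$ with probability at least $1/2$. The second uses Hölder's inequality with exponents $3$ and $3/2$.

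By (7) and the Cauchy–Schwarz inequality,
$$\mathbb E[1-\phi_l\mid\mathcal W_j]\ge\frac{(1-\alpha)^2\,\mathbb E[w\mid\mathcal W_j]^2}{\mathbb E[w^2\mid\mathcal W_j]}\ge c(1-\alpha)^2\min\Big\{1,\frac l{r\sqrt n}\Big\}.$$
These wedges have total probability at least $1/5$, which proves (a). ∎

### D.4 Part (b)

Put $\eta=\sqrt{r(1+\sqrt n/m)}$ and $t=3r/\eta\le3\sqrt r$. We may assume $\eta\le1$, since otherwise the claim is trivial.

If wedge $j$ has a normal with $\nu_1\ge\eta$, then (7) and Lemma D.1 give
$$\mathbb E[\phi_l-\alpha\mid\mathcal W_j]\le\mathbb E\big[|1-w|\mid\mathcal W_j\big]\le\mathbb E\Big[\frac{2\pi t\sqrt n}mZ+t|U|e^{t|U|}\Big]\le C\eta .$$
Every other wedge has $\sin\omega_j<\eta$ and $\sin\omega_{j+1}>-\eta$, and hence $|\sin\omega_j|<\eta+2\pi/m$. Such wedges have total probability at most $C(\eta+1/m)$. Therefore $\mathrm{TPR}\le\alpha+C(\eta+1/m)$, which proves (b). ∎

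### D.5 Part (c)

Consider the event that $\hat K\ge1/4$ and $|\hat B|\le r/24$ on each half, and that $\sum_a|X_a|^2\le3n$. Its complement has probability at most $Ce^{-cnr^2}$. This follows from Hoeffding's inequalities for $\hat K$ and $\sum_a\psi(X_a)$, Lemma D.1 for $U$, and the chi-squared tail bound.

On this event, (5) gives, on both halves and for all $j\le m$,
$$\hat D_l-\hat D_j\ge\tfrac34r^2-6r\cdot\tfrac r{24}=\tfrac12r^2 .$$
So the first half does not select $l$.

Any two of the Stein kernels differ by at most $3r^2+3r(|x|+|y|)$. The plug-in variance is therefore at most $Cr^2$, whether it is computed from one half or from the full sample. The standardized statistic is then at least $cr\sqrt n$. Under the stated condition on $n$, its p-value is at most $\alpha/l^2$, so $l$ is rejected. ∎

**Remark.** The advantage of splitting does not depend on its asymptotic calibration. Consider the rule that selects on the first half and rejects any model whose second-half discrepancy exceeds that of the reference by at least $r^2/2$. It has the same power bound. Under every $R_\lambda$, the difference of discrepancies has variance at most $Cr^2/n$. By Chebyshev's inequality, the error of this rule given its reference is at most $\alpha$ in finite samples, once $nr^2\ge C/\alpha$.
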